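# Manipulation of the Fisher–Gale Auction by a Small Trader

Claude

*Autonomous unpublished manuscript*

**Abstract** In the auction of Nesterov and Shikhman, consumers bid the averages of their own price forecasts, and the highest offers approach the Gale equilibrium prices. We ask whether a trader with a negligible market share has to take these prices as given. We consider a fully informed outsider in a market with concave utilities vanishing at zero, box-shaped consumption sets, and positive equilibrium prices. For the rate-optimal parameters of the auction, total purchases $o(t^{3/4})$ in the first $t$ rounds cannot prevent convergence, whereas purchases $O(t^{3/4})$ can. Our results on discounts hold for all admissible parameters, provided that demands are positive and unique and ties are broken in a fixed order. If utilities are homogeneous of degree one and the boxes contain twice the supply, an outsider with an arbitrarily small share can buy every good at nearly half of its equilibrium price. If the logarithms of the utilities are separable, we determine the lowest attainable price exactly. In particular, one half is optimal for Cobb–Douglas markets with such boxes. Capping the forecasts removes the power of small traders and preserves the rate of convergence.

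**Keywords** Fisher market · Gale equilibrium · Price adjustment · Auction · Market manipulation · Subgradient methods

**Mathematics Subject Classification** 91B26 · 91B50 · 90C25

## 1 Introduction

The convex program of Eisenberg and Gale [1] allocates goods by maximizing a weighted sum of logarithmic utilities. Its solutions and multipliers are called Gale equilibria. They are Fisher equilibria for homogeneous utilities, and approximate ones for general concave utilities [2]. Nesterov and Shikhman [3] showed that a market can find them without a manager. Each consumer forecasts prices from his own accumulated shortage and bids the average of his forecasts. Each good goes to the highest offer. This auction implements the quasi-monotone subgradient method [4], and its optimality gap after $t$ rounds is $O(1/\sqrt t)$.

Since the buyers set the prices, nothing obliges a buyer to follow the rule. A large buyer can clearly profit from deviating. For a small one, we would expect the gain to vanish with his market share, as it does for misreports in large exchange economies [5]. The goal of this paper is to test this expectation:

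*Can a trader who buys almost nothing move the prices of the auction, and how cheaply can he buy?*

Our first answer is a threshold (Theorem 3.1). Assume that utilities vanish at zero, consumption sets are boxes, and equilibrium prices are positive. With the rate-optimal parameters, the auction withstands outside purchases $o(t^{3/4})$. But purchases $O(t^{3/4})$ suffice to hold the price level above any prescribed value for a number of rounds proportional to $t$.

Our main answer concerns low prices. Here we also assume positive and unique demands and a fixed tie-breaking order. The relevant object is the *diluted market*, in which each wealth $w_i$ is spread uniformly over $[0,w_i]$. If the logarithms of the utilities are separable, its clearing prices are exactly the lowest prices that an outsider can attain in late rounds. An arbitrarily small outsider can buy at prices arbitrarily close to them (Corollary 4.1). This covers markets with one good and general concave utilities. For homogeneous utilities, separable or not, and boxes containing twice the supply, a small outsider can buy every good at nearly *half of its equilibrium price* (Corollary 4.2). The factor does not depend on the number of consumers, on their wealths and tastes, or on the parameters of the auction.

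The mechanism is simple. An average of nonnegative forecasts can rise quickly, but it falls no faster than $1/t$. A short artificial shortage therefore produces a long period of high prices, in which the consumers receive more than they demand. They keep lowering their bids until this surplus is used up, far below the equilibrium. The difficulty is that only the highest bidder receives a good, so the surplus has to reach every consumer in time. We show that a cheap early intervention can arrange the whole subsequent sequence of winners.

Let us review the related work. Exploitation of learning agents was studied in [6,7], for first-price auctions in [8,9], and for bidders with budgets in [10]. These papers compare the payoff of a strategic seller or rival with static benchmarks. Manipulation cycles driven by an institutional trader appear in the agent-based model [11]. To our knowledge, neither the manipulability of the auction [3] nor a sharp discount at vanishing market share has been established before. In optimization, accumulation of oracle errors in fast gradient methods is known from [12], and adversarially corrupted subgradients are treated in [13,14]. Our Lemma 2.1 is the estimate of [4], see also [15], with an additional term for the outsider. The delivery schedule in the Appendix is a time-dependent version of the switched arrival system of Chase, Serrano and Ramadge [16].

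Section 2 describes the auction with an outsider. The threshold is derived in Sect. 3, and the lowest prices in Sect. 4. Section 5 treats capped forecasts. The strategy of the outsider is constructed in the Appendix.

**Notation** The coordinates of $x\in\mathbb R^n$ are $x^{(j)}$, and $|x|=\sum_j|x^{(j)}|$. Inequalities and maxima of vectors are coordinatewise, and $z^\pm=\max\{\pm z,0\}$. By $C$ we denote constants that depend neither on time nor on the outsider's purchases. In the Appendix they may also depend on the fixed parameters of the construction.

## 2 Auction with an Outsider

There are $n$ goods with supply $e>0$ per round, and $I\ge2$ consumers. Consumer $i$ has wealth $w_i>0$, consumption set $X_i=\{x:0\le x\le c_i\}$ with $c_i>0$, and utility $u_i:\mathbb R^n_+\to\mathbb R$. Put $W=\sum_iw_i$. A *demand* of consumer $i$ at prices $p\ge0$ is a maximizer in

$$\mathrm{LR}_i(p)=\max_{x\in X_i}\,[w_i\ln u_i(x)-\langle p,x\rangle].$$

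Prices $p^*$ and demands $x_i^*$ at $p^*$ form a *Gale equilibrium* if $\sum_ix_i^*\le e$, with equality for the goods of positive price. The following holds throughout.

**Assumption 2.1** Each $u_i$ is continuous, concave, positive on the interior of $X_i$, and $u_i(0)=0$. There is a Gale equilibrium with $p^*>0$.

Comparing a demand $x$ with $\lambda x$ for $\lambda\uparrow1$, and using $u_i(\lambda x)\ge\lambda u_i(x)$, gives

$$\langle p,x\rangle\le w_i. \tag{2.1}$$

Hence $\langle p,e\rangle\le W$ for all equilibrium prices $p$. The pairs of prices and demands form a closed set.

The total logarithmic revenue is the convex function

$$\mathrm{TLR}(p_1,\dots,p_I)=\sum_i\mathrm{LR}_i(p_i)+\big\langle\max_ip_i,e\big\rangle .$$

By [3, Sect. 3], its minimum $\mathrm{TLR}^*$ is attained at $(p,\dots,p)$ exactly when $p$ belongs to the set $\mathcal P^*$ of equilibrium prices. Inserting small interior bundles into $\mathrm{LR}_i$ shows that its sublevel sets are bounded. Moreover, replacing all $p_i$ by $\max_ip_i$ does not increase TLR. Thus $\max_ip_i$ approaches $\mathcal P^*$ whenever TLR approaches $\mathrm{TLR}^*$.

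Consumer $i$ has scaling coefficients $\zeta_i^{(j)}>0$ and nondecreasing confidence parameters $\chi_i[t]>0$. As in [3], they are *admissible*: $\chi_i[t]\to\infty$ and $\chi_i[t]-\chi_i[t-1]\to0$. By averaging,

$$R_T:=\sum_i\Big(\chi_i[T]+\sum_{t\le T}\frac1{\chi_i[t]}\Big)=o(T).$$

The best order, $R_T=O(\sqrt T)$, is obtained for $\chi_i[t]=\sqrt t$.

**Auction with an outsider** Set $p_i[1]=0$ and $z_i[0]=0$. In round $t=1,2,\dots$:

**Step 1** Consumer $i$ bids $p_i[t]$ and computes a demand $x_i[t]$ at these prices. The highest offers are $p[t]=\max_ip_i[t]$.

**Step 2** The outsider takes a bundle $0\le y[t]\le e$ and pays $\langle p[t],y[t]\rangle$. The rest of each good goes to consumers with the highest offer for it. Consumer $i$ receives $s_i[t]$.

**Step 3** Consumer $i$ updates his accumulated excess supply and his forecast:

$$z_i[t]=z_i[t-1]+s_i[t]-x_i[t],\qquad f_i^{(j)}[t]=\frac{\zeta_i^{(j)}}{\chi_i[t]}\big(z_i^{(j)}[t]\big)^-.$$

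**Step 4** His next bid is $p_i[t+1]=\big(t\,p_i[t]+f_i[t]\big)/(t+1)$.

For $y\equiv0$ this is algorithm AFGE of [3], with rounds counted from one. The outsider knows the market and all tie-breaking rules, so a *strategy* is just a sequence $y[t]$. In the strategies that we construct, he takes all or nothing of each good. He can do this by overbidding by $t^{-2}$, which changes his total payment by $O(1)$. We write $Y[T]=\sum_{t\le T}y[t]$.

We call $z_i^+$ the *credit* and $z_i^-$ the *deficit* of consumer $i$. His *cumulative bid* $B_i[t]=t\,p_i[t]$ satisfies

$$B_i[t+1]=B_i[t]+f_i[t]\ge B_i[t]. \tag{2.2}$$

Further, we set

$$\Delta[t]=\mathrm{TLR}(p_1[t],\dots,p_I[t])-\mathrm{TLR}^*,$$

$$K_i^{(j)}[t]=\max_{f\ge0}\Big[-z_i^{(j)}[t]\,f-\frac{\chi_i[t]}{2\zeta_i^{(j)}}f^2\Big]=\frac{\zeta_i^{(j)}}{2\chi_i[t]}\Big(\big(z_i^{(j)}[t]\big)^-\Big)^2, \tag{2.3}$$

and $K[t]=\sum_{i,j}K_i^{(j)}[t]$. The maximum in (2.3) is nonincreasing in $\chi_i[t]$. Its derivative in $z_i^{(j)}[t]$ is $-f_i^{(j)}[t]$ and has Lipschitz constant $\zeta_i^{(j)}/\chi_i[t]$. Deliveries and demands are bounded, so

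$$K_i^{(j)}[t+1]-K_i^{(j)}[t]\le\big(x_i^{(j)}[t+1]-s_i^{(j)}[t+1]\big)f_i^{(j)}[t]+\frac C{\chi_i[t]}. \tag{2.4}$$

**Lemma 2.1** *For every strategy and every $T\ge1$,*

$$T\Delta[T]+\frac12K[T]+\sum_i\langle z_i^+[T],p^*\rangle\le CR_T+\sum_{t<T}\big\langle y[t+1],\max_if_i[t]\big\rangle .$$

*Proof* Attribute each coordinate of $y[t+1]$ to a consumer with the highest offer for that good, so that $y[t+1]=\sum_iy_i$. The vectors $g_i=s_i[t+1]+y_i-x_i[t+1]$ form a subgradient of TLR at the bids of round $t+1$. Since $t(p_i[t+1]-p_i[t])=f_i[t]-p_i[t+1]$, convexity gives

$$t(\Delta[t+1]-\Delta[t])\le\sum_i\langle g_i,f_i[t]-p_i[t+1]\rangle,\qquad \Delta[t+1]\le\sum_i\langle g_i,p_i[t+1]-p^*\rangle .$$

Put $V[t]=t\Delta[t]+K[t]+\sum_i\langle z_i[t],p^*\rangle$. Adding both inequalities and (2.4), we get

$$V[t+1]-V[t]\le\sum_i\langle y_i,f_i[t]-p^*\rangle+\sum_i\frac C{\chi_i[t]}\le\big\langle y[t+1],\max_if_i[t]\big\rangle+\sum_i\frac C{\chi_i[t]}. \tag{2.5}$$

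It remains to sum over $t<T$ and to use

$$\big(z_i^{(j)}[T]\big)^-p^{*(j)}\le\tfrac12K_i^{(j)}[T]+\chi_i[T]\,(p^{*(j)})^2/\zeta_i^{(j)}.\qquad\square$$

## 3 Threshold for Convergence

**Theorem 3.1** *Let $\chi_i[t]=\sqrt t$ for all $i$.*

*(a) For every strategy,*

$$\Delta[T]\le\frac C{\sqrt T}+\frac CT\Big(\sum_{t\le T}t^{-1/4}|y[t]|\Big)^2 .$$

*In particular, $p[t]$ approaches $\mathcal P^*$ if $|Y[t]|=o(t^{3/4})$.*

*(b) For every $L>0$ there is $C_L$ such that, for all large $T$, some strategy buys in at most $C_LT^{3/4}$ rounds, pays at most $C_LT^{3/4}$, and achieves*

$$\langle p[t],e\rangle\ge L\quad\text{for } T+C_LT^{3/4}\le t\le2T .$$

*(c) There is a strategy with $|Y[t]|=O(t^{3/4})$ for which $p[t]$ does not approach $\mathcal P^*$.*

*Proof* (a) Denote the sum by $A_T$, and put $\bar K=\max_{t\le T}K[t]$. By (2.3), $|f_i[t]|\le Ct^{-1/4}\sqrt{K[t]}$. Lemma 2.1 yields

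$$t\Delta[t]+\tfrac12K[t]\le C\sqrt T+CA_T\sqrt{\bar K}\quad\text{for all }t\le T.$$

Hence $\bar K\le C(\sqrt T+A_T^2)$, and the same bound follows for $T\Delta[T]$. If $|Y[t]|=o(t^{3/4})$, summation by parts gives $A_T=o(\sqrt T)$.

(b) The outsider waits until round $T$. Then he takes the whole supply, and he stops in the first round $t_1>T$ with $\langle p[t_1],e\rangle\ge2L$. Before $t_1$ the bids lie in a fixed compact set. Demands are nonzero since $u_1(0)=0$, so $|x_1[t]|\ge\gamma$ for some $\gamma=\gamma(L)>0$. By Lemma 2.1, $|z_1^+[T]|\le C\sqrt T$. Consequently,

$$|z_1^-[T+k]|\ge\gamma k-C\sqrt T\quad\text{if }T+k<t_1.$$

Let $m\le T$ and $T+m+1<t_1$. Summing the forecasts, we obtain

$$CLT\ge|B_1[T+m+1]|\ge\frac{\gamma m^2}{C\sqrt T}-Cm .$$

Thus $t_1-T=O(T^{3/4})$, and each of these rounds costs less than $2L$. By (2.2), $\langle p[t],e\rangle\ge2Lt_1/t\ge L$ for $t_1\le t\le2T$.

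(c) Fix $L>W$. After finitely many interventions, the last sum in Lemma 2.1 stays constant. So the bound on $z_1^+[T]$ used in (b) holds again for all large $T$, with a constant independent of the earlier interventions. We repeat (b) along a sufficiently sparse sequence of times. $\square$

**Remark 3.1** (Shill bidding) Suppose that winners pay their bids. A producer who supplies a fraction $\beta$ of $e$ collects at least $(1-o(1))\beta LT$ in rounds $T,\dots,2T$ of part (b). In equilibrium he would collect at most $\beta WT$. Acting as the outsider costs him $O(T^{3/4})$. For $L>W$ and large $T$, this is profitable however small $\beta$ is.

## 4 Lowest Attainable Prices

In this section the confidence parameters are arbitrary admissible sequences. We add the following.

**Assumption 4.1** All demands at prices $p\ge0$ have positive coordinates. For $p>0$, the demand $x_i(p)$ is unique. Among consumers with the highest offer for a good, the one with the smallest index receives it.

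The conditions on demands hold for Cobb–Douglas, Leontief, and nonlinear CES utilities with positive coefficients. For $n=1$ they follow from Assumption 2.1. They imply that $x_i(\cdot)$ is continuous at positive prices.

**Definition 4.1** The *diluted demand* at prices $b>0$ is

$$\widetilde D(b)=\sum_i\int_0^1x_i(b/\sigma)\,d\sigma .$$

The market is *normal at $b$* if, for all $b'$ near $b$ and all $i$, the map $\sigma\mapsto x_i(b'/\sigma)$ is nondecreasing on $(0,1]$.

Note that $x_i(b/\sigma)$ is the demand at prices $b$ of a consumer with utility $u_i$ and wealth $\sigma w_i$. This explains both names.

We call the market *homogeneous* if all $u_i$ are homogeneous of degree one. We call it *separable* if each $\ln u_i$ is a sum of concave functions of the single coordinates on $X_i$. Markets with one good and Cobb–Douglas markets are separable.

In a separable market, the total demand $x^{(j)}(\beta)$ for good $j$ depends only on its price $\beta$. Each consumer's demand is nonincreasing in $\beta$, so the market is normal everywhere. Since $0<x^{(j)}(\beta)\le W/\beta$, we have

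$$\widetilde D^{(j)}(\beta)=\beta\int_\beta^\infty x^{(j)}(r)\,\frac{dr}{r^2}<x^{(j)}(\beta).$$

Thus the derivative $(\widetilde D^{(j)}-x^{(j)})/\beta$ of $\widetilde D^{(j)}$ is negative. We define the *diluted price*

$$\tilde p^{(j)}=\inf\{\beta>0:\widetilde D^{(j)}(\beta)<e^{(j)}\}.$$

From $x^{(j)}(p^{*(j)})=e^{(j)}$ we get $\tilde p^{(j)}<p^{*(j)}$. Moreover,

$$\widetilde D^{(j)}(\beta)\to e^{(j)}\quad\text{as }\beta\downarrow\tilde p^{(j)}. \tag{4.1}$$

For $\tilde p^{(j)}>0$ this is continuity. For $\tilde p^{(j)}=0$ it follows from $\widetilde D^{(j)}(0+)=x^{(j)}(0+)\ge e^{(j)}$.

We start with bounds that hold for outsiders of any size.

**Theorem 4.1** (Price floor) *As $T\to\infty$, uniformly over all strategies:*

*(a) in a separable market, $p^{(j)}[T]\ge\tilde p^{(j)}-o(1)$ for all $j$;*

*(b) in a homogeneous market, $\langle p[T],e\rangle\ge(\frac12-\kappa)W-o(1)$, where $\kappa=\max_i\sum_je^{(j)}/c_i^{(j)}$.*

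*Proof* Suppose that $p^{(j)}[T]\le W/e^{(j)}$, since otherwise the claims about good $j$ and about $\langle p[T],e\rangle$ are trivial. Let $m$ be the deficit of consumer $i$ in good $j$ after round $T-1$. A deficit grows by at most $c_i^{(j)}$ per round. So it was at least $m/2$ in at least $m/(2c_i^{(j)})$ rounds. By (2.2),

$$T\,p^{(j)}[T]\ge\frac{\zeta_i^{(j)}m^2}{4c_i^{(j)}\chi_i[T]},$$

and therefore $m=o(T)$. Together with (2.2), this gives

$$\sum_{t<T}\sum_ix_i^{(j)}[t]\le Te^{(j)}+o(T),\qquad p_i[t]\le\frac Tt\,p[T]\quad\text{for }t\le T. \tag{4.2}$$

(a) Fix $0<\beta<\tilde p^{(j)}$, so that $\widetilde D^{(j)}(\beta)>e^{(j)}$. If $p^{(j)}[T]<\beta$, then $\sum_ix_i^{(j)}[t]\ge x^{(j)}(T\beta/t)$. The sum in (4.2) is then at least $T\widetilde D^{(j)}(\beta)-o(T)$. This is impossible for large $T$.

(b) If no upper bound of $X_i$ is active at $x_i[t]$, homogeneity gives $\langle p_i[t],x_i[t]\rangle=w_i$. Then $\langle p[T],x_i[t]\rangle\ge w_it/T$. By (4.2), some upper bound is active in at most $\kappa T+o(T)$ rounds. Hence

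$$T\langle p[T],e\rangle+o(T)\ge\sum_i\sum_{t<T}\langle p[T],x_i[t]\rangle\ge\Big(\frac12-\kappa\Big)WT-o(T).\qquad\square$$

Our main result says that the outsider can obtain whatever the diluted market leaves unsold.

**Theorem 4.2** (Manipulation) *Let the market be normal at $b>0$, let $\widetilde D(b)<e$, and put $\alpha^{(j)}=1-\widetilde D^{(j)}(b)/e^{(j)}$. For every $\varepsilon>0$ and every sufficiently large horizon $T$, there is a strategy such that, for all goods $j$:*

*(i) $Y^{(j)}[t]\le(\alpha^{(j)}+\varepsilon)e^{(j)}t$ for all $t\le T$, and $Y^{(j)}[T]\ge(\alpha^{(j)}-\varepsilon)e^{(j)}T$;*

*(ii) the outsider's total payment for good $j$ is at most*

$$\Big(b^{(j)}e^{(j)}\ln\frac1{1-\alpha^{(j)}}+\varepsilon\Big)T;$$

*(iii) $p^{(j)}[t]\le b^{(j)}+\varepsilon$ in some round $t\in[T/2,T]$, which is the same for all $j$.*

The proof is given in the Appendix. We now derive its consequences.

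**Corollary 4.1** (Separable markets) *Let the market be separable and $\varepsilon>0$. For all large $T$, an outsider with $Y[t]\le\varepsilon te$ for all $t\le T$ can buy a positive share of each good $j$, bounded below independently of $T$, at an average unit price of at most $\tilde p^{(j)}+\varepsilon$. No outsider can buy such a share at an average unit price below $\tilde p^{(j)}-o(1)$.*

*Proof* Let $b\downarrow\tilde p$ in Theorem 4.2. By (4.1), $\alpha^{(j)}\to0$. Hence

$$\frac{b^{(j)}}{\alpha^{(j)}}\ln\frac1{1-\alpha^{(j)}}\to\tilde p^{(j)}.$$

Fix $b$ close to $\tilde p$, and take the tolerance in Theorem 4.2 small compared with all $\alpha^{(j)}$. The second assertion follows from Theorem 4.1(a). $\square$

**Corollary 4.2** (Half price) *Let the market be homogeneous with $c_i\ge2e$ for all $i$, and let $\alpha\in(0,1)$. For large horizons, and up to arbitrarily small errors, the outsider can buy the share $\alpha$ of every good $j$ at an average unit price of at most*

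$$\frac{p^{*(j)}}2\cdot\frac1{\alpha(1-\alpha)}\ln\frac1{1-\alpha}.$$

*This tends to $p^{*(j)}/2$ as $\alpha\to0$. The infimum of $\langle p[t],e\rangle/\langle p^*,e\rangle$ attainable in arbitrarily late rounds lies between $\frac12-\kappa$ and $\frac12$.*

*Proof* A demand $x_i(p)<c_i$ is also a maximizer over $\mathbb R^n_+$. By homogeneity, $x_i(p/\sigma)=\sigma x_i(p)$ whenever this bundle lies in $X_i$. Put $b=p^*/(2(1-\alpha))$. Since $x_i^*\le e$, we get $x_i(b)=2(1-\alpha)x_i^*<c_i$. By continuity, $x_i(b')<c_i$ for $b'$ near $b$. So the market is normal at $b$, and $\widetilde D(b)=(1-\alpha)e$. Finally, $\langle p^*,e\rangle=W$. It remains to apply Theorems 4.2 and 4.1(b). $\square$

For comparison, an outsider who simply takes $\alpha e$ in each round reduces the supply to $(1-\alpha)e$. In the limit he pays $1/(1-\alpha)$ times the equilibrium value of his bundle.

**Example 4.1**

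(a) A Cobb–Douglas market with $c_i\ge2e$ is both separable and homogeneous. The computation above gives $\tilde p=p^*/2$. So one half is the exact floor for every good.

(b) Bounded needs can make the discount much larger. Take one good, $u_i(x)=x$, $w_i=W/I$, and $c_i=(1+\delta)e/I$ with $0<\delta\le1$. Then $p^*=W/e$. Solving $\int_0^1\min\{\sigma W/\tilde p,(1+\delta)e\}\,d\sigma=e$, we find

$$\tilde p=\frac{2\delta}{(1+\delta)^2}\,p^*.$$

If the consumers are nearly satiated, a small outsider gets the good almost for free.

**Remark 4.1** The strategy of Theorem 4.2 depends on the horizon and uses full information. We do not claim that its payment is optimal for a fixed share $\alpha$. In nonseparable homogeneous markets, our lower bound concerns the price level $\langle p[t],e\rangle$ only.

## 5 Capped Forecasts

Both manipulations begin with a rapid rise of the bids, which needs very large forecasts. Fix a vector $\bar p\ge p^*$. By (2.1), $\bar p^{(j)}=W/e^{(j)}$ is a valid choice that requires no knowledge of the utilities. We replace the forecast in Step 3 by

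$$f_i^{(j)}[t]=\min\Big\{\bar p^{(j)},\ \frac{\zeta_i^{(j)}}{\chi_i[t]}\big(z_i^{(j)}[t]\big)^-\Big\}. \tag{5.1}$$

**Theorem 5.1** *Under Assumption 2.1, the auction with forecasts (5.1) satisfies*

$$\Delta[T]\le\frac{CR_T+\langle\bar p,Y[T]\rangle}T$$

*for every strategy. Hence, for every $\varepsilon>0$ there are $\alpha>0$ and $T_0$ such that $\operatorname{dist}(p[T],\mathcal P^*)\le\varepsilon$ whenever $T\ge T_0$ and $Y[T]\le\alpha Te$.*

*Proof* Restrict the maximum in (2.3) to $0\le f\le\bar p^{(j)}$. The maximizer is then (5.1), and (2.4) and (2.5) hold for the same reasons as before. Thus $V[T]\le CR_T+\langle\bar p,Y[T]\rangle$. Inserting $f=p^{*(j)}$ into the maximum gives $V[T]\ge T\Delta[T]-CR_T$. The last assertion follows since $R_T=o(T)$. $\square$

## Appendix

We prove Theorem 4.2. We mostly consider one good at a time and drop its index. In particular, $e$, $b$, $c_i$, $x_i$, $z_i$, $B_i$ are then scalars, and $K$ contains only the terms of this good. We omit the rounding of round numbers to integers.

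### Rise of the Highest Bid

Put

$$M[t]=\max_iB_i[t],\qquad E[t]=K[t]+e\big(M[t]-\min_iB_i[t]\big).$$

The *leader* is the consumer of smallest index with $B_i[t]=M[t]$. He is *served* if the outsider leaves the good to him. A consumer with $z_i[t]\ge0$ is *frozen*, since his cumulative bid does not change. We will use two facts.

- (F1) By (2.2), a consumer who is not the leader cannot become the leader while he stays frozen.
- (F2) By (2.3), if $t\le T$ and $K[t]=O(T)$, then all deficits are $O\big(\sqrt{T\max_i\chi_i[T]}\big)=o(T)$.

**Lemma A.1** *Let $S\ge0$, $M_S=\max\{S,M\}$, and $r\le r'\le T$. Suppose that in each round $t\in(r,r']$ the leader $l$ is served whenever $z_l[t-1]<0$ and $B_l[t]>S$. Then*

$$K[r']+e\big(M_S[r']-M_S[r]\big)\le K[r]+\sum_i\sum_{t=r}^{r'-1}x_i[t+1]f_i[t]+CR_T. \tag{A.1}$$

*Suppose in addition that $S=0$, and that each consumer is either frozen on $[r,r')$ or has $x_i[t]\le\bar x_i$ on $(r,r']$, where $\bar x_i\ge0$, $\sum_i\bar x_i\le(1-\gamma)e$ and $\gamma>0$. Then*

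$$E[r']+e\big(M[r']-M[r]\big)\le C_\gamma\big(E[r]+R_T\big). \tag{A.2}$$

*Proof* Let $l$ be the leader of round $t+1$. If $M_S[t+1]>M_S[t]$, then $B_l[t+1]>S$ and $f_l[t]\ge M_S[t+1]-M_S[t]>0$. So $l$ is served. In all cases,

$$e\big(M_S[t+1]-M_S[t]\big)\le\sum_is_i[t+1]f_i[t].$$

Summing (2.4) gives (A.1).

Under the additional hypothesis, the double sum in (A.1) is at most $(1-\gamma)e(M[r']-\min_iB_i[r])$. Hence

$$K[r']+\gamma e\big(M[r']-M[r]\big)\le E[r]+CR_T.$$

The difference $M-\min_iB_i$ grows by at most $M[r']-M[r]$, and (A.2) follows. $\square$

### Proof of Theorem 4.2

We fix a small $a>0$, depending on the market, $b$ and $\varepsilon$. It suffices to show that every infinite sequence of horizons has a subsequence along which the assertion holds for large $T$.

**(1) Raising the bids.** The outsider buys nothing up to round $r_0=aT$. By Lemma 2.1, the bids up to this round are bounded independently of $a$ and $T$. Also, $K[r_0]$ and all credits in round $r_0$ are $O(R_T)$. For small $a$ we thus have $M[r_0]\le S:=bT$.

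After round $r_0$, and for each good, the outsider lets the leader $l$ be served exactly when $z_l[t-1]<0$ and $B_l[t]>S$. We examine this rule up to round $2aT$. By (2.1),

$$x_i[t+1]\le\min\{c_i,\ 2aTw_i/B_i[t+1]\}.$$

The right-hand side is nonincreasing in $B_i[t+1]$. With $m=M_S[r]/T\ge b$, inequality (A.1) therefore gives

$$\frac{K[r]}T+e(m-b)\le\varphi_a(m)+o(1),\qquad\varphi_a(m):=\sum_i\int_0^m\min\Big\{c_i,\frac{2aw_i}\beta\Big\}\,d\beta .$$

By concavity, $\varphi_a(m)\le m\varphi_a(b)/b$. Moreover, $\varphi_a(b)\to0$ as $a\to0$. It follows that

$$m\le b+\omega(a)+o(1),\qquad K[r]=O(T),$$

where $\omega(a)\to0$ as $a\to0$.

So the bids for all goods stay in a compact set. By Assumption 4.1, all demands are bounded below by a positive constant. Credits stay $O(R_T)$, because only consumers with a deficit are served. By (F2), there is $h=o(T)$ with $h\to\infty$ such that $|z_i|\le h$ and each consumer is served at least once in any $h$ consecutive rounds.

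Consider $\nu=\sqrt{T/h}$ consecutive blocks of $2h$ rounds after $r_0$. Together they take $o(T)$ rounds. In one of them, the rise of $M$, summed over all goods, is $O(T/\nu)=o(T)$. In the first half of this block, every consumer is served with every good. In the second half, therefore, all $B_i$ exceed $bT$ and lie in one interval of length $o(T)$. By (2.2), some round $r_1$ of the second half has $f_i[r_1]=o(T/h)$ for all consumers and goods. Then $K[r_1]=\frac12\sum_if_i[r_1]z_i^-[r_1]=o(T)$.

The outsider ends this phase with round $r_1=aT+o(T)$. Passing to a subsequence, we obtain a vector $b'$ such that, for each good,

$$b\le b'\le b+\omega(a),\qquad B_i[r_1]=b'T+o(T),\qquad z_i[r_1]=o(T),\qquad E[r_1]=o(T).$$

**(2) A schedule of deliveries.** For the good $j$ under consideration, put

$$D_i(\sigma)=x_i^{(j)}(b'/\sigma),\qquad D=\sum_iD_i,\qquad d_i=D_i(a),\qquad\Lambda=1100\,I^2 .$$

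For small $a$, the functions $D_i$ are continuous, positive and nondecreasing on $(0,1]$. By (2.1), we may also assume $d_i\le e/\Lambda$. Next we choose a small $\eta>0$, common to all goods, such that $D_i\le\frac32d_i$ on $[a,(1+2\eta)a]$. Put $a'=(1+\eta)a$, and define $\tau_0$ by

$$e(\tau_0-a')=\int_{a'}^1D .$$

As $a\to0$, we have $\tau_0\to1-\alpha\in(0,1)$, uniformly in $b'$ and $\eta\le1$. So we may assume $(1+2\eta)a<\tau_0<1-\eta$. The function

$$\Gamma(\tau)=e(\tau-a')-\int_{a'}^\tau D$$

is concave, with $\Gamma(a')=0$ and $\Gamma(\tau_0)=\int_{\tau_0}^1D>0$. Thus it is positive on $(a',\tau_0]$.

We construct planned credits $Z_i(\tau)$ backwards in time, starting from $Z_i(\tau_0)=\int_{\tau_0}^1D_i$. For $k=1,2,\dots$, let $i_k\in\{1,\dots,I\}$ be congruent to $k$ modulo $I$. To the left of $\tau_{k-1}$, solve

$$Z_{i_k}'=e-D_{i_k},\qquad Z_i'=-D_i\quad(i\ne i_k),$$

down to the largest zero $\tau_k<\tau_{k-1}$ of $Z_{i_k}$. We call $[\tau_k,\tau_{k-1}]$ the *slot* of consumer $i_k$.

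Let us check that this is well defined. We always have $\sum_iZ_i=\Gamma$. By induction, all $Z_i(\tau_{k-1})$ are nonnegative and $Z_{i_k}(\tau_{k-1})>0$. The other $Z_i$ increase strictly in backward time. Since $\Gamma(a')=0$, the function $Z_{i_k}$ vanishes at some $\tau_k>a'$. At $\tau_k$ all other $Z_i$ are positive, so the induction continues.

The function $Z_{i_k}$ is concave on its slot and rises from zero to a positive value. Therefore

$$D_{i_k}(\tau_k)<e. \tag{A.3}$$

Each $Z_i$ is Lipschitz and vanishes at every $I$-th point $\tau_k$. Hence $\Gamma(\tau_k)\to0$, which forces $\tau_k\to a'$. Fix $N$ such that $\tau_N\le(1+2\eta)a$ and $Z_i(\tau_N)\le\eta ad_i$ for all $i$. We discard the slots with $k>N$ and set instead

$$Z_i(\tau)=Z_i(\tau_N)+\int_\tau^{\tau_N}D_i\quad\text{on }[a,\tau_N],\qquad Z_i(\tau)=\int_\tau^1D_i\quad\text{on }[\tau_0,1].$$

Finally, put $Q_i[t]=TZ_i(t/T)$.

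**(3) Decoupling the goods.** Let $\rho_T=o(T)$ be the sum of $R_T$ and the values $E[r_1]$ of all goods. In parts (4) and (5) we give a rule for each good, based only on the past, with the following property.

$(*)$ *If $x_i[t]=D_i(t/T)+o(1)$ uniformly for $r_1<t\le T$, then $B_i[t]-B_i[r_1]=O(\rho_T)$ for $r_1\le t\le(1-\eta)T$.*

Let us see why this suffices. Choose $\delta_T\to0$ such that $\delta_TT/\rho_T\to\infty$ and $|B_i[r_1]-b'T|\le\delta_TT/2$. Suppose that $|B_i[t]-b'T|>\delta_TT$ for some consumer and good in a first round $t^*\le(1-\eta)T$. Before $t^*$, the bids are $b'T/t+o(1)$. By uniform continuity, the demands then satisfy the hypothesis of $(*)$. Replace the demands by $D_i(t/T)$ from round $t^*$ on. This does not change $B_i[t^*]$, so $(*)$ gives a contradiction for large $T$. Thus, in the actual auction,

$$p[t]=\frac{b'T}t+o(1)\quad\text{for }r_1\le t\le(1-\eta)T. \tag{A.4}$$

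In parts (4) and (5) we assume the hypothesis of $(*)$.

**(4) Preparing the credits.** This phase lasts from round $r_1$ to round $\tau_NT$. Its purpose is to reach $z_i=Q_i+o(T)$ for all $i$. Put

$$H=\eta aT,\qquad P=\frac H{12I},\qquad\lambda=\frac{6H}\Lambda=\frac{72IP}\Lambda\le P .$$

Throughout the phase, $d_i/2\le x_i[t]\le2d_i$ and $Q_i[t]\le4d_iH$. Up to round $aT+H/2$ we also have $Q_i[t]\ge d_iH/2$.

Initially all consumers are *waiting*. A waiting leader $l$ becomes *selected* in round $t$ if $z_k[t-1]\ge2d_k\lambda$ for all $k\ne l$. A selected consumer becomes *ready* as soon as $z_l\ge Q_l$. The outsider lets the leader $l$ of round $t$ be served exactly in the following cases:

- $l$ is waiting and $z_l[t-1]<d_lP$;
- $l$ is selected;
- $l$ is ready and $z_l[t-1]<0$.

Lemma A.1 applies with $\bar x_i=2d_i$ and $\gamma=1/2$. So $E$ and the rise of $M$ are $O(\rho_T)$, and all deficits are $o(T)$. In particular:

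- (F3) Within this phase, a consumer with $z_k\le d_k\theta$ is served in the next $2\theta+o(T)$ rounds.

After a selection, all other consumers stay frozen for $\lambda$ rounds. By (F1), the selected consumer $l$ stays the leader. Since $(e-2d_l)\lambda\ge5d_lH$, he becomes ready within these rounds. From then on $z_l=Q_l+o(T)$. Indeed, he is served again only if he has a deficit, and this is possible only in the last $o(T)$ rounds of the phase. Up to round $aT+H/2$ he is frozen.

We claim that, if someone is still waiting, a selection occurs within $4P$ rounds after $r_1$, or after the last consumer became ready. A waiting consumer has $z_i\le d_iP+e$. By (F3), some waiting consumer is the leader within $3P$ rounds. By (F1), ready consumers cannot regain the lead. Suppose that no selection occurs in the next $P$ rounds. We divide these rounds into maximal *runs* with the same leader and count them.

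In the first round of a run, some other consumer has $z_k<2d_k\lambda$. By (F3), the run lasts at most $5\lambda$ rounds.

A waiting consumer $i$ receives at most $d_iP+e+o(T)+2d_iP\le4d_iP$ in the $P$ rounds. So the leader is served in at most $4IP/\Lambda$ rounds.

If the leader $l$ is not served, then $z_l\ge d_lP$. He stays frozen for more than $P/3$ rounds, in which he cannot begin a new run by (F1). So at most three runs of each consumer contain such a round. These runs cover at most $15I\lambda$ rounds.

Altogether,

$$P\le\frac{4IP}\Lambda+15I\lambda=\frac{4I+1080I^2}{1100I^2}\,P<P,$$

a contradiction. By induction on the number of ready consumers, everybody is ready by round $r_1+5IP<aT+H/2$. Hence $z_i=Q_i+o(T)$ for all $i$ in round $\tau_NT$.

**(5) Following the schedule.** From round $\tau_NT$ to round $\tau_0T$, the outsider does not buy the good. We show by downward induction on $k$ that $z_i=Q_i+o(T)$ for all $i$ in round $\tau_kT$, and that $E$ and $M-M[r_1]$ are $O(\rho_T)$ up to this round. Part (4) is the case $k=N$.

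Let the assertion hold for some $k\ge1$, and consider the slot of $i_k$. For $i\ne i_k$, deliveries can only increase $z_i$, so

$$z_i[t]\ge Q_i[t]-o(T)\ge d_i(\tau_{k-1}T-t)-o(T).$$

These consumers are frozen up to round $\tau_{k-1}T-o(T)$.

By (A.3), there is $0<\theta<(\tau_{k-1}-\tau_k)/2$ with $D_{i_k}(\tau_k+\theta)<e$. In the first $\theta T$ rounds of the slot, Lemma A.1 applies with $i_k$ as the only unfrozen consumer. So the bounds $O(\rho_T)$ persist there, and his deficit is $o(T)$. He starts with $z_{i_k}=o(T)$, and his demand is bounded below. Hence he is served within $o(T)$ rounds. By (F1), he then receives the good as long as the others are frozen. It follows that $z_i=Q_i+o(T)$ for all $i$ on the whole slot.

All $Z_i$ are positive on $[\tau_k+\theta,\tau_{k-1}-\theta]$, so everybody is frozen in the corresponding rounds. If $k=1$, the same holds in the last $\theta T$ rounds of the slot. If $k\ge2$, only $i_{k-1}$ can be unfrozen there. By (A.3) and monotonicity, his demand is bounded by a constant less than $e$, and Lemma A.1 applies again. This completes the induction step. Since $N$ is fixed, the constants do not depend on $T$.

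From round $\tau_0T$ to round $(1-\eta)T$, the outsider takes the good. In these rounds $z_i=Q_i+o(T)>0$, so everybody is frozen. Afterwards he buys nothing. Since $B_i[t]-B_i[r_1]\le M[t]-M[r_1]+E[r_1]/e$, property $(*)$ is proved.

**(6) Purchases and payments.** Parts (1) and (4) take place between rounds $aT$ and $(1+2\eta)aT$. There the outsider buys at most $2\eta aeT$ units, at prices of at most $b'/a+o(1)$. His other purchases are those at the end of part (5). Consequently, up to rounding,

$$Y[t]\le(2\eta+1-\tau_0)\,et\quad\text{for }t\le T,\qquad Y[T]\ge(1-\eta-\tau_0)\,eT .$$

By (A.4), his payment is at most

$$\Big(2\eta b'e+b'e\int_{\tau_0}^{1-\eta}\frac{d\sigma}\sigma+o(1)\Big)T\le\Big(2\eta b'e+b'e\ln\frac1{\tau_0}+o(1)\Big)T .$$

In round $(1-\eta)T$, the highest offers are $b'/(1-\eta)+o(1)$. For small $a$, the numbers $b'$ and $\tau_0$ are arbitrarily close to $b$ and $1-\alpha$. Choosing first $a$ and then $\eta$ small enough, we obtain (i)–(iii). $\square$
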